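# Explicit Zero-Error Codes with Logarithmic Redundancy at the Sum Capacity of Deterministic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-error code for a two-receiver deterministic broadcast channel (det-BC) is a contraction of a power of the channel graph onto a complete bipartite graph. Qiu, Chen, and Poor find optimal contractions with an integer program whose size is exponential in the blocklength $n$, and they ask for efficient approximations. We give one at the sum capacity, for any number of receivers. Fix a det-BC with $|\mathcal X|$ inequivalent inputs, and a rate vector of maximum sum at which no other rate constraint is tight. We construct zero-error codes with these limiting rates that carry $n\log|\mathcal X|-\log n-O(\log\log n)$ bits in total. No zero-error code carries more than $n\log|\mathcal X|$ bits. Construction, encoding, and decoding are deterministic and take time polynomial in $n$. For two receivers, suppose also that on each side of each connected component the degrees are all equal or all at most two, as in the Blackwell channel. Then we reach the entire private-message capacity region with $O(\log n)$ redundancy, which is the optimal order inside its curved boundary segments.

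**Index Terms.** Deterministic broadcast channel, graph contraction, zero-error coding, finite blocklength, explicit construction, derandomization.

## I. Introduction

In Cover's broadcast channel [1], one transmitter sends separate messages to several receivers. The channel is deterministic if every output is a function of the input. Marton [2] and Pinsker [3] found the private-message capacity region in this case, and Han [4] added a common message for two receivers. Maximal and average error give the same region [5], so on a det-BC these rates are achievable with no errors at all. The proofs use random binning and do not yield efficient encoders.

Qiu, Chen, and Poor [6] represent a two-receiver det-BC by a bipartite graph. They express its capacity region through the degree sequences and identify zero-error codes with contractions of graph powers. Their integer program finds the best contraction, but its size is exponential in $n$, and they solve it for $n\le4$. They leave tighter finite-blocklength bounds and efficient approximation algorithms open. Fawzi and Fermé [7] approximate the optimal success probability in time polynomial in the size of the channel, which for $n$ channel uses is again exponential.

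Polar codes give efficient schemes with vanishing error probability [8]–[10]. In the point-to-point setting, large polarization kernels bring the redundancy down to $n^{1/2+\epsilon}$ bits [11], [12]. More is known for memories with stuck cells, and hence for the Blackwell channel, because there the encoder chooses from an affine space. Following Shpilka [13], Gabizon and Shaltiel [14] obtained polylogarithmic redundancy with a randomized encoder. The deterministic encoder of Con, Gabrys, and Yaakobi [15] has redundancy $\epsilon n$ and running time $n^{O(1/\epsilon)}$. A general det-BC has no such linear structure.

We show that at the sum capacity no structure is needed. To our knowledge, these are the first polynomial-time codes for general det-BCs with $o(\sqrt n)$ redundancy, even if errors and shared randomness are allowed. The contributions are the following.

- **Codes at the sum capacity.** Wherever the sum-rate constraint is the only tight one, we give explicit zero-error codes with redundancy $\log n+O(\log\log n)$ (Theorem 1).
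- **Seeds that carry data.** Our encoder must choose about $\log^2n$ bits of hash seeds. We show how to make these bits carry message for every message, including highly structured ones (Lemma 2).
- **Common message.** For two receivers, the same redundancy is attained at interior sum-optimal triples with a common message carried by the connected components (Corollary 1).
- **Curved boundary.** Under a condition on the degrees, we attain the whole two-receiver region with $O(\log n)$ redundancy. We also prove a lower bound of this order inside the curved segments (Theorem 2).

Several ingredients have precedents. Merging lists along a tree is the basis of Wagner's algorithm [16]. One hash function per level is used in Nisan's generator [17], and one seed shared by many blocks in [13]. Lemma 2 adapts the reconstruction argument of Nisan and Wigderson [18] and Trevisan [19]. The principle that a string is either random enough or compressible appears in catalytic computation [20] and in constrained coding [21]. Broadcasting adds an obstacle: whether a seed works depends on messages that the decoder does not know.

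Section II states the results. Section III develops seeded codes and their derandomization. Section IV proves the main theorem, Section V treats the extensions, and Section VI concludes.

## II. Preliminaries and Main Results

### A. Channel Model and Explicit Codes

Logarithms are binary, and $[N]=\{1,\dots,N\}$. A det-BC with $K\ge2$ receivers is a finite set $\mathcal X$ with surjections $y_k:\mathcal X\to\mathcal Y_k$, applied letter by letter to words. As in [6], we remove equivalent inputs, so the $K$ outputs together determine the input.

A *zero-error code* of length $n$ maps each tuple in $[M_1]\times\dots\times[M_K]$ to a word $\mathbf x\in\mathcal X^n$, in such a way that the $k$th message is a function of $y_k(\mathbf x)$. Distinct tuples need distinct words, so
$$M_1\cdots M_K\le|\mathcal X|^n. \tag{1}$$

A family of codes is *explicit* if deterministic algorithms compute the sizes $M_k$, encode, and decode, in worst-case time polynomial in $n$ and in the length of the rational parameters that specify the rates. There is no advice or preprocessing. The polynomial may depend on the channel and on the margin $\gamma$ below.

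Let $X$ be uniform on $\mathcal X$. For $S\subseteq[K]$, put $Y_S=(y_k(X))_{k\in S}$ and $R(S)=\sum_{k\in S}R_k$. The sum capacity is $\log|\mathcal X|$, and the achievable vectors with this sum are those satisfying $R(S)\le H(Y_S)$ for all $S$ [2], [3]. For $\gamma>0$, define
$$\mathcal F_\gamma=\bigl\{R:\ R([K])=\log|\mathcal X|,\ \ R(S)\le H(Y_S)-\gamma\ \text{ for }\emptyset\ne S\subsetneq[K]\bigr\}.$$
Taking $S=[K]\setminus\{k\}$ shows that $R_k\ge\gamma$ on $\mathcal F_\gamma$.

### B. Codes at the Sum Capacity

**Theorem 1.** *Fix a det-BC and $\gamma>0$. There are a constant $c$ and an explicit family of zero-error codes, indexed by $n\ge4$ and by the $R\in\mathcal F_\gamma$ with $R_2,\dots,R_K$ rational, such that*
$$\log M_1\ge nR_1-\log n-c\log\log n,\qquad \log M_k\ge nR_k-c\quad(k\ge2).$$
*In particular, these codes meet the bound (1) within a factor $n(\log n)^{O(1)}$.*

**Remark 1 (Scope).** Irrational rates can be rounded to multiples of $1/n$, at a cost of $O(1)$ bits.

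Suppose that $Y_S$ and $Y_{S^c}$ are dependent for every nonempty proper $S$. Each ordering of the receivers gives a sum-optimal vector by the chain rule, and the average of these $K!$ vectors lies in some $\mathcal F_\gamma$. If instead some $Y_S$ and $Y_{S^c}$ are independent, the channel is a product of two det-BCs serving disjoint sets of receivers, and we code for them separately. Thus every det-BC has explicit zero-error codes within $O(\log n)$ bits of its sum capacity.

For two receivers we use the notation of [6]. The outputs are $Y$ and $Z$, and the channel graph has an edge $(y(x),z(x))$ for each input $x$. The sets $\mathcal F_\gamma$ exhaust the open segment $B$–$C$ of the boundary. On that segment, Theorem 1 approximates the integer program of [6] within a factor $n^{1+o(1)}$, in time polylogarithmic in the size of the program.

### C. Common Message and the Full Region

Let $U$ be the connected component that contains the uniform edge $X$.

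**Corollary 1.** *Fix a two-receiver det-BC and a triple with $R_0,R_2$ rational such that*
$$R_0+R_1+R_2=\log|\mathcal X|,\quad 0<R_0<H(U),\quad R_0+R_1<H(Y),\quad R_0+R_2<H(Z).$$
*There are explicit zero-error codes with limiting common rate $R_0$, limiting private rates $R_1,R_2$, and total redundancy $\log n+O(\log\log n)$.*

Let $d_z$ be the degree of $z$. For $0\le t\le1$, put $q_t(z)=d_z^t/\sum_{z'}d_{z'}^t$. By [6, Theorem 1], the boundary segment $A$–$B$ consists of the points
$$R_1(t)=\sum_zq_t(z)\log d_z,\qquad R_2(t)=H(q_t).$$
Exchanging the receivers gives $C$–$D$. Every achievable pair is dominated by a point of $A$–$B$, of $C$–$D$, or of the line segment $B$–$C$.

Call the graph *$\mathcal Z$-tame* if, in each connected component, the degrees of the $\mathcal Z$-vertices are all equal or all at most two. Define *$\mathcal Y$-tame* symmetrically.

**Theorem 2.** *Fix a two-receiver det-BC.*

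*(a) If its graph is $\mathcal Z$-tame, then for every point of $A$–$B$ there are explicit zero-error codes with $\log M_i\ge nR_i-O(\log n)$ for $i=1,2$. If it is tame on both sides, the same holds throughout the capacity region. The point is supplied to the algorithms with precision $1/n$.*

*(b) If the degrees $d_z$ are not all equal and $0<t<1$ is fixed, then every zero-error code satisfies*
$$t\log M_1+\log M_2\le n\bigl(tR_1(t)+R_2(t)\bigr)-\tfrac12\log n+O(1).$$

**Example 1 (Blackwell channel).** Both degree sequences are $\{1,2\}$. For $2/3<R_2<\log3-2/3$, Theorem 1 gives $M_1M_2\ge3^n/n^{1+o(1)}$. Theorem 2 covers the rest of the region.

## III. Seeded-Coding Framework

In this section there is one receiver. A state known only to the encoder restricts the words that can be sent. Later, the state will consist of the other receivers' messages. Throughout, $\nu$ is a sufficiently large length parameter.

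### A. Seeded Codes

**Definition 1.** Let $a\ge2$ be a constant. An *$a$-seeded code* has a payload length $\kappa\le a\nu$ and uses $L\le a\log\nu$ seeds of $r$ bits each, where $2\log\nu\le r\le a\log\nu$. Its states are bit strings of a fixed length at most $a\nu$. Each state $\sigma$ specifies a set $\mathcal A(\sigma)$ of allowed words. The code consists of three deterministic algorithms, each polynomial in $\nu$.

1. Given $\sigma$, a payload $u\in\{0,1\}^\kappa$, and seeds $s_1,\dots,s_{j-1}$, the *test* lists a set $\mathrm{Bad}(\sigma,u,s_1,\dots,s_{j-1})\subseteq\{0,1\}^r$ of size at most $2^r/\nu$. A sequence $s=(s_1,\dots,s_L)$ is *good* for $(\sigma,u)$ if each $s_j$ avoids the corresponding bad set.
2. Given $\sigma$, $u$, and a good $s$, the *encoder* returns a word $\mathbf y\in\mathcal A(\sigma)$ and a tag of at most $a\log\log\nu$ bits.
3. The *decoder* recovers $u$ from $\mathbf y$, $s$, and the tag.

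A good sequence always exists, and it can be found one seed at a time. In our constructions, the bad set is declared empty once an earlier seed is bad.

### B. Writing on Lists of Equal Size

**Lemma 1.** *Fix a constant $a_0$. Suppose that a state of at most $a_0\nu$ bits determines, in polynomial time, lists $\mathcal L_1,\dots,\mathcal L_m\subseteq\{0,1\}^\lambda$, each with exactly $\Lambda$ elements. Assume that $m,\lambda,\Lambda$ do not depend on the state and that*
$$m\le\nu,\qquad \lambda\le a_0\log\nu,\qquad m\lambda\le a_0\nu,\qquad \Lambda\ge\nu^5 .$$
*Then there is an $a$-seeded code with $\mathcal A(\sigma)=\mathcal L_1\times\dots\times\mathcal L_m$ and $\kappa=\lfloor m\log\Lambda\rfloor-6$. The constant $a$ depends only on $a_0$.*

*Proof.* **Hash functions.** Let $q=2^g$ be the least power of four that is at least $\max\{2^\lambda,\nu^4\Lambda^4\}$. Regard list elements as elements of $\mathbb F_q$. For $s=(\xi,\alpha,\beta)\in\mathbb F_q^3$, define
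$$\varphi_s(w_1,\dots,w_j)=\alpha\sum_{i\le j}w_i\xi^{i-1}+\beta,$$
and read the result as an integer in $[0,q)$.

Let $P$ be a set of at most $\Lambda^2$ words of a common length at most $\nu$. Given a modulus $M$ and a residue, let $N$ count the words in $P$ whose hash has that residue. For uniform $\xi$, the values $\sum_iw_i\xi^{i-1}$ are distinct on $P$ except with probability at most $\nu\Lambda^4/q\le\nu^{-3}$. Given such a $\xi$, the hashes are uniform and pairwise independent, so
$$\mu:=\mathbb EN\ge|P|/M-1,\qquad \operatorname{Var}N\le\mu. \tag{2}$$

**Merging.** Fix a binary tree with $m$ leaves and height $\lceil\log m\rceil$, and put the lists at its leaves. Set $M=\lfloor(1-1/\nu)\Lambda\rfloor$. Each of the $m-1$ internal nodes $v$ carries a payload symbol $u_v\in\mathbb Z_M$.

All nodes of height $j$ use the seed $s_j$. At such a node $v$, form the $\Lambda^2$ concatenations of a word from the left child's list with a word from the right child's list. The list of $v$ consists of the lexicographically first $\Lambda$ concatenations with $\varphi_{s_j}\equiv u_v\pmod M$. Call $s_j$ bad if fewer than $\Lambda$ qualify at some node of height $j$.

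Here $\mu\ge\Lambda+\Lambda/(2\nu)$. By (2) and Chebyshev's inequality, a given node fails with probability at most $\nu^{-3}+8\nu^2/\Lambda\le9\nu^{-3}$. There are at most $\nu$ nodes, so at most a fraction $1/\nu$ of the seeds are bad.

**The root.** One more symbol $u_0\in\mathbb Z_{M_0}$, with $M_0=\lfloor\Lambda/5\rfloor$, is written on the root list. Call $s\in\mathbb F_q^3$ successful if some word in that list has $\varphi_s\equiv u_0\pmod{M_0}$. Now $\mu\ge4$, so by (2) at least half of all $s$ are successful.

Since $q^3$ is a square, we may place the Margulis–Gabber–Galil graph on $\mathbb F_q^3$. It is $8$-regular, and its nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [22, Theorem 8.2]. A random walk of $j$ steps from a uniform vertex therefore stays inside a given set of density at most $1/2$ with probability at most $0.95^j$ [23, Theorem 4.17].

The last seed describes a walk of $14\lceil\log\nu\rceil$ steps. It is bad if the walk visits no successful vertex, which has probability at most $1/\nu$. Otherwise the tag gives the position of a successful vertex on the walk, and the encoder returns a corresponding word of the root list.

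**Parameters.** Take $L=\lceil\log m\rceil+1$ and $r=3g+42\lceil\log\nu\rceil$, ignoring the surplus bits of the earlier seeds. The decoder recovers each symbol by hashing the appropriate subword. The number of available payloads is
$$M^{m-1}M_0\ge(1-2/\nu)^\nu\Lambda^m/6\ge\Lambda^m/64 .$$
All lists and seed spaces have polynomial size, so the three algorithms run in polynomial time. ∎

### C. Taking the Seeds from the Message

Sending the seeds separately would waste $\Theta(\log^2\nu)$ bits. Instead, we use message bits as seeds, after adding a mask computed from the payload and a short pointer. If no pointer works, the payload can be compressed. The saving is large enough to include the state of a failing block, which the decoder needs in order to decompress.

**Lemma 2.** *Fix $a$ and $\delta>0$, and put $J=\lceil3a^2/\delta\rceil$. For every $a$-seeded code with $\kappa\ge\delta\nu$, there are deterministic polynomial-time algorithms with the following property. Given any states $\sigma_1,\dots,\sigma_J$ and any message of $J(\kappa+Lr)$ bits, the encoder returns words $\mathbf y_i\in\mathcal A(\sigma_i)$ and a header of fixed length*
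$$JLr+\log\nu+O(\log\log\nu).$$
*The decoder recovers the message from the words and the header, without being given the states.*

*Proof.* Identify seeds with elements of $\mathbb F=\mathbb F_{2^r}$. Write the message as $(u,w)$, where $u=(u_1,\dots,u_J)$ with $u_i\in\{0,1\}^\kappa$, and $w=(w_1,\dots,w_J)$ with $w_i\in\mathbb F^L$.

**Masks.** Let $T=\lceil J\kappa/r\rceil$. Pad $u$ with zeros and read it as the coefficient vector of a polynomial $f$ over $\mathbb F$ of degree less than $T$. Let $e$ be the least integer with $2^e\ge JLT$. Then $2^e=O(\nu)$, so we may regard $\{0,1\}^e$ as a subset of $\mathbb F$.

Put $\Delta=\lceil3\log\log\nu\rceil$ and $b=4\Delta$, and note that $b\le e$ for large $\nu$. Choose greedily $L$ words $\chi_1,\dots,\chi_L\in\{0,1\}^b$ at pairwise distance at least $\Delta$. This is possible because the Gilbert–Varshamov bound supplies at least $2^{0.18b}\ge\log^2\nu$ such words.

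A *pointer* is a triple
$$p=(p^0,p^1,p^*)\in\{0,1\}^b\times\{0,1\}^b\times\{0,1\}^{e-b}.$$
For $j\in[L]$, define $\iota_j(p)\in\{0,1\}^e$ as follows. For $h\le b$, its $h$th bit is the $h$th bit of $p^{\chi_j(h)}$. Its remaining bits are $p^*$. The seeds proposed for block $i$ are
$$s_{i,j}(p)=w_{i,j}+f(\iota_j(p)),\qquad j\in[L]. \tag{3}$$
The encoder tests all $2^{e+b}$ pointers.

**Case 1: for some pointer, the proposed seeds are good for every $(\sigma_i,u_i)$.** Encode each $u_i$ with these seeds. The header consists of a flag $0$, the pointer, the seeds, and the tags. The decoder first recovers $u$, hence $f$, and then obtains $w$ from (3). Since $e+b\le\log\nu+O(\log\log\nu)$, the header has the stated length.

**Case 2: every pointer fails.** Then there is a pair $(i,j)$ such that
$$s_{i,j}(p)\in\mathrm{Bad}\bigl(\sigma_i,u_i,s_{i,1}(p),\dots,s_{i,j-1}(p)\bigr) \tag{4}$$
for at least a fraction $1/(JL)$ of the pointers.

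Let $\bar p$ denote the $b$ bits of $p$ that $\iota_j$ does not read. The map $p\mapsto(\iota_j(p),\bar p)$ is a bijection. By averaging, we can fix $\bar p$ so that (4) holds for at least $2^e/(JL)\ge T$ values of $\iota_j(p)$. Let $E$ consist of $T$ of these values.

For $j'<j$, at least $\Delta$ bits of $\iota_{j'}(p)$ come from $\bar p$. With $\bar p$ fixed, $\iota_{j'}(p)$ therefore ranges over a known set $I_{j'}$ of size at most $2^{e-\Delta}$. Record the following data, in fields of fixed length.

1. The index $j$ and the strings $\bar p,\sigma_i,u_i,w$, together with $i$. This takes at most $2a\nu+O(\log^2\nu)$ bits.
2. The values of $f$ on $I_1,\dots,I_{j-1}$. This takes at most $Lr2^{e-\Delta}=O(\nu/\log\nu)$ bits.
3. The set $E$. By enumerative coding [24], this takes at most $T\log(6JL)+1=o(\nu)$ bits.
4. For each element of $E$, the rank of $s_{i,j}(p)$ in the bad set (4). This takes $T(r-\lfloor\log\nu\rfloor)\le(1-1/a)J\kappa+o(\nu)$ bits.

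The record determines the message in polynomial time. Items 1 and 2 give $s_{i,1}(p),\dots,s_{i,j-1}(p)$ for every pointer with the fixed $\bar p$, so the test reproduces each bad set in (4). Items 3 and 4, together with (3), then give $f$ at $T$ distinct points. Interpolation yields $u$, and $w$ is part of the record.

By the choice of $J$, the length of the record is at most
$$J\kappa-J\delta\nu/a+2a\nu+o(\nu)\le J\kappa .$$
Pad it to $J\kappa$ bits and split it into $J$ new payloads. Find good seeds for each, one seed at a time, and encode. The header consists of a flag $1$, a dummy pointer, the new seeds, and the tags. The decoder recovers the record and then the message. ∎

## IV. Derivation of the Sum-Capacity Codes

### A. Contraction to a Nearly Regular Channel

Lemma 1 needs lists of equal size, but the degrees in a power of the channel vary widely. We therefore contract the outputs of receivers $2,\dots,K$ in a short power. The aim is that every tuple of contracted outputs leaves receiver 1 almost its full share of choices.

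**Lemma 3.** *Fix a det-BC and $\gamma>0$. There is $\varepsilon>0$ such that the following holds for all large $\ell$ and all $R\in\mathcal F_\gamma$. Given integers $N_k\in[2^{\ell R_k},2^{\ell R_k}+2]$ for $k\ge2$, one can find, deterministically in time $2^{O(\ell)}$, maps $g_k:\mathcal Y_k^\ell\to\mathbb Z_{N_k}$ such that for every $v=(v_2,\dots,v_K)$ the list*
$$\mathcal L_v=\bigl\{y_1(\mathbf x):\ \mathbf x\in\mathcal X^\ell,\ g_k(y_k(\mathbf x))=v_k\text{ for all }k\ge2\bigr\}$$
*has at least $(1-2^{-\varepsilon\ell})2^{\ell R_1}$ elements.*

*Proof.* All implied constants depend only on the channel and $\gamma$. Put $\zeta=2^{-\gamma\ell/2}$.

**Typical inputs.** For a nonempty proper $S\subset[K]$, let $d_S(x)$ count the inputs that agree with $x$ at all receivers in $S$. Then
$$\mathbb E\log d_S(X)=\log|\mathcal X|-H(Y_S)\le R(S^c)-\gamma .$$
Let $\mathcal T$ consist of the words $\mathbf x$ with $\prod_id_S(x_i)\le\zeta2^{\ell R(S^c)}$ for all such $S$. By Hoeffding's inequality, $|\mathcal T|\ge(1-2^{-\Omega(\ell)})|\mathcal X|^\ell$. At most $\zeta2^{\ell R(S^c)}$ words of $\mathcal T$ have any prescribed outputs on $S$.

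**A small family of maps.** Fix an even integer $h>8\gamma^{-1}\log|\mathcal X|$. Let $q$ be the least power of two with $q\ge|\mathcal X|^{2\ell}$, and embed each $\mathcal Y_k^\ell$ in $\mathbb F_q$. Independently for each $k\ge2$, choose a uniform polynomial of degree less than $2h$. Let $g_k$ be its value, read as an integer and reduced modulo $N_k$. The values of $g_k$ at any $2h$ distinct points are independent.

Fix $v$. Each value of $g_k$ equals $v_k$ with the same probability $\pi_k=(1\pm2^{-\Omega(\ell)})2^{-\ell R_k}$. Let $F$ be the set of $\mathbf x\in\mathcal T$ with $g_k(y_k(\mathbf x))=v_k$ for all $k\ge2$. With $\pi=\prod_{k\ge2}\pi_k$,
$$\mu:=\mathbb E|F|=\pi|\mathcal T|=(1\pm2^{-\Omega(\ell)})2^{\ell R_1}.$$
Since $R_1\ge\gamma$, we have $\zeta\mu\ge1$ for large $\ell$.

**A conditional estimate.** Let $W\subseteq\mathcal T$ with $|W|<2h$, and put $S_W(\mathbf x)=\{k:y_k(\mathbf x)\in y_k(W)\}$. For $\mathbf x\in\mathcal T$,
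$$\Pr[\mathbf x\in F\mid W\subseteq F]=\prod_{k\ge2,\ k\notin S_W(\mathbf x)}\pi_k\ \ge\ \pi. \tag{5}$$
If $S_W(\mathbf x)=S$, there are at most $(2h)^K$ possibilities for the outputs of $\mathbf x$ on $S$. The definition of $\mathcal T$ therefore gives
$$\sum_{\mathbf x\in\mathcal T:\ S_W(\mathbf x)=S}\Pr[\mathbf x\in F\mid W\subseteq F]\le
\begin{cases}
\mu,&S=\emptyset,\\
O(\zeta\mu),&S\ne\emptyset,\ 1\notin S,\\
O(\zeta),&1\in S\ne[K],\\
O(1),&S=[K].
\end{cases} \tag{6}$$
The last case holds because the outputs determine the input. In particular, the sum is $O(\zeta\mu)$ whenever $S\neq\emptyset$.

**The size of $F$.** Expand
$$\mathbb E(|F|-\mu)^h=\sum_{\mathbf x_1,\dots,\mathbf x_h\in\mathcal T}\mathbb E\prod_{i=1}^h\bigl(\mathbf 1[\mathbf x_i\in F]-\pi\bigr).$$
Join two indices if their words share an output at some receiver. A term with an isolated index vanishes by independence. By the inequality in (5), any other term has absolute value at most $2^h\Pr[\mathbf x_1,\dots,\mathbf x_h\in F]$.

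A graph on $h$ vertices without isolated vertices has at most $h/2$ components. Its vertices can therefore be ordered so that at least $h/2$ of them have an earlier neighbor. There are $O(1)$ choices for the order and for the set of such vertices. For each choice, sum over the words one at a time using (6). This gives
$$\mathbb E(|F|-\mu)^h=O(\zeta^{h/2}\mu^h). \tag{7}$$

**Collisions at receiver 1.** Let $Q$ count the ordered pairs of distinct words $\mathbf x,\mathbf x'\in F$ with $y_1(\mathbf x)=y_1(\mathbf x')$. We claim that
$$\mathbb E[Q\mid W\subseteq F]=O(\zeta\mu)\qquad\text{whenever }|W|\le2h-2 .$$

First consider pairs in which neither word shares an output with $W$. The conditioning does not affect them. The sum over $\mathbf x$ contributes at most $\mu$. Given $\mathbf x$, we have $1\in S_{\{\mathbf x\}}(\mathbf x')\ne[K]$, so the sum over $\mathbf x'$ contributes $O(\zeta)$.

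For the remaining pairs we may assume, at the cost of a factor two, that $\mathbf x$ shares an output with $W$. The sum over $\mathbf x$ then contributes $O(\zeta\mu)$. Since $1\in S_{W\cup\{\mathbf x\}}(\mathbf x')$, the sum over $\mathbf x'$ contributes $O(1)$. This proves the claim.

Expanding $Q^h$ and applying the claim to one pair at a time, we obtain
$$\mathbb EQ^h=O(\zeta^h\mu^h). \tag{8}$$

**Selection of the maps.** By (7), (8), and Markov's inequality, except with probability $O(\zeta^{h/4})$ we have
$$|\mathcal L_v|\ge|F|-Q\ge(1-2\zeta^{1/4})\mu .$$
There are $O(|\mathcal X|^\ell)$ tuples $v$, and $|\mathcal X|^\ell\zeta^{h/4}\to0$ by the choice of $h$. Hence some choice of polynomials works for all $v$. There are $q^{2h(K-1)}=2^{O(\ell)}$ choices. We examine them all and keep the first one that maximizes $\min_v|\mathcal L_v|$. ∎

### B. Assembly of the Code

*Proof of Theorem 1.* **A seeded block.** For a large $\nu$, put
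$$\ell=\bigl\lceil\max\{2/\varepsilon,\,6/\gamma\}\log\nu\bigr\rceil,\qquad m=\lfloor\nu/\ell\rfloor .$$
Compute suitable integers $N_k$ from $R_2,\dots,R_K$ and apply Lemma 3. Truncate each list to its first $\Lambda=\min_v|\mathcal L_v|$ elements. Then
$$\Lambda\ge(1-\nu^{-2})2^{\ell R_1}\ge\nu^5 .$$

A state is a sequence of $m$ tuples $v$. It takes $O(\nu)$ bits and determines $m$ lists. Lemma 1 gives an $a$-seeded code with
$$\kappa\ge m\ell R_1-8\ge\gamma\nu/2, \tag{9}$$
where $a$ depends only on the channel and $\gamma$.

Every allowed word can be transmitted in $m\ell$ channel uses. For each of its $m$ pieces, search $\mathcal X^\ell$ for an input that gives this piece to receiver 1 and satisfies $g_k(y_k(\mathbf x))=v_k$ for all $k\ge2$. Receiver 1 then sees the word, and receiver $k$ obtains its coordinates of the state by applying $g_k$.

**Recursion.** Let $J$ be the constant of Lemma 2 for $\delta=\gamma/2$, and let $n_0$ be a sufficiently large constant. We construct codes by induction on $n$, maintaining
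$$\log M_1\ge\gamma'n,\qquad \gamma'=\min\{1,\gamma/4\}. \tag{10}$$

For $n\le n_0$, send $n$ uncoded bits to receiver 1 and nothing to the others. This is possible because $H(Y_1)\ge R_1>0$.

For $n>n_0$, put
$$\nu=\lfloor(n-\log^3n)/J\rfloor,\qquad n'=n-Jm\ell .$$
Then $\log^3n\le n'\le2\log^3n\le\sqrt n$. We use $J$ seeded blocks followed by the code of length $n'$, whose sizes we denote by $M'_k$.

For $k\ge2$, a message consists of $Jm$ symbols of $\mathbb Z_{N_k}$ and a message of the short code. Thus $M_k=N_k^{Jm}M'_k$. Together, these symbols form the states $\sigma_1,\dots,\sigma_J$.

For receiver 1, apply Lemma 2 to these states and to $J(\kappa+Lr)$ message bits. The header has length $\eta=O(\log^2n)$. By (10), $M_1'\ge2^\eta$ once $n_0$ is large. The short code can therefore carry the header, along with a further message taking $\lfloor M_1'/2^\eta\rfloor$ values. Hence
$$M_1=2^{J(\kappa+Lr)}\lfloor M'_1/2^\eta\rfloor .$$
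Receiver 1 decodes the short code first and then runs the decoder of Lemma 2. Every message tuple is decoded correctly. Also $\log M_1\ge J\kappa\ge\gamma n/4$, so (10) persists.

**Redundancy.** For $k\ge2$ we have $N_k\ge2^{\ell R_k}$. Rate is lost only in the base case, and the loss is $O(1)$ bits.

For receiver 1, let $\rho(n)=nR_1-\log M_1$. By (9) and the header length in Lemma 2,
$$\rho(n)\le\rho(n')+\log n+O(\log\log n). \tag{11}$$
Since $n'\le\sqrt n$, iterating (11) gives $\rho(n)=O(\log n)$. Since also $n'\le2\log^3n$, it follows that $\rho(n')=O(\log\log n)$. Substituting this into (11) gives the stated bound.

There are at most $\log n$ levels of recursion, and each takes deterministic polynomial time. ∎

## V. Common Message and Curved Boundary Segments

### A. Common Message

*Proof of Corollary 1.* Add a third receiver that observes $U$, and give it rate $R_0$. Since $U$ is a function of $Y$ and also of $Z$, the hypotheses make all six proper subset constraints strict. Apply Theorem 1 to the resulting three-receiver channel. Both real receivers can compute the sequence of components, so both can run the third decoder. ∎

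### B. Writing on Affine Spaces

Components with degrees one and two have lists of unequal size. For them we use the linear form, due to Cheraghchi [26, Theorem 9], of the lossless condenser of Guruswami, Umans, and Vadhan [25]. With overhead parameter $1/2$ and error $1/(2\nu)$, it gives the following statement.

*There is a constant $c_0$ such that, for $d\le N\le\nu^2$, one can compute in polynomial time linear maps $\Phi_s:\mathbb F_2^N\to\mathbb F_2^{N'}$ with seeds of at most $c_0\log\nu$ bits and $N'\le\frac32d+c_0\log\nu$. Each subspace of dimension $d$ is mapped injectively for all but a fraction $1/\nu$ of the seeds.*

Injectivity follows from the condenser property because a linear map that is not injective on a subspace shrinks it by at least a factor two.

**Lemma 4.** *Suppose that a state of $O(\nu)$ bits determines, in polynomial time, an affine subspace $\mathcal A(\sigma)\subseteq\mathbb F_2^N$, where $N=O(\nu)$. Suppose its dimension $d_0$ does not depend on the state. Then there is an $O(1)$-seeded code with $\kappa\ge d_0-O(\log\nu)$.*

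*Proof.* We proceed in rounds, with two seeds per round. Let the current affine space have direction $V$, of dimension $d\ge6c_0\log\nu$.

The first seed selects a map $\Phi$ for dimension $d$. It is bad if $\Phi$ is not injective on $V$. The space $V'=\Phi(V)^\perp\subseteq\mathbb F_2^{N'}$ then has dimension $N'-d$. The second seed selects a map $\Psi$ on $\mathbb F_2^{N'}$ for that dimension. It is bad if $\Psi$ is not injective on $V'$. We have
$$\dim\ker\Psi\ge N'-\tfrac32(N'-d)-c_0\log\nu\ge\tfrac34d-\tfrac32c_0\log\nu\ge d/2 .$$

Take the first $\lfloor d/2\rfloor$ vectors $w$ of the reduced echelon basis of $\ker\Psi$. The functionals $\mathbf y\mapsto\langle w,\Phi\mathbf y\rangle$ are linearly independent on $V$, because $\ker\Psi\cap V'=\{0\}$. We may therefore set their values equal to the next $\lfloor d/2\rfloor$ payload bits. This leaves an affine space of dimension $\lceil d/2\rceil$.

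After $O(\log\nu)$ rounds the dimension is below $6c_0\log\nu$, and the encoder returns any remaining word. The decoder computes all the functionals from $d_0$ and the seeds. No tag is needed, and the seeds can be padded to a common length. ∎

### C. The Curved Segments

*Proof of Theorem 2.* **Achievability.** Rounding $t$ to a multiple of $1/n$ costs $O(1)$ bits. If all $d_z$ equal one, then $A$–$B$ is the single point $(0,\log|\mathcal Z|)$, and no coding is needed. Otherwise $R_1(t)\ge1/|\mathcal X|$ for all $t$.

For a length $\nu$, fix a composition with $\nu q_t(z)+O(1)$ copies of each letter $z$. The states are the words $\mathbf z$ of this composition. There are at least $2^{\nu R_2(t)-O(\log\nu)}$ of them, and they can be ranked and unranked in polynomial time [24]. Let $\mathcal A(\mathbf z)$ be the set of neighbors of $\mathbf z$ in the power graph.

Receiver 1 sees which component is used at each position, so we may treat the components separately.

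- Suppose that all $\mathcal Z$-degrees in a component equal $d\ge3$. Divide its positions into groups of $\lceil5\log\nu\rceil$, leaving the remainder unused, and apply Lemma 1.
- Suppose that all $\mathcal Z$-degrees in a component are at most two. Label $\mathcal Y$ by distinct binary vectors. Any set of one or two binary vectors is affine. The allowed subwords therefore form an affine space, whose dimension is fixed by the composition, and Lemma 4 applies.

Concatenate the payloads, seeds, and tags of these codes, padding the seeds to a common length. The result is an $O(1)$-seeded code with $\kappa\ge\nu R_1(t)-O(\log\nu)$. Lemma 2 applies to it with $\delta=1/(2|\mathcal X|)$.

Now use the recursion of Section IV-B, with $J$ blocks of length $\nu$ and with $n'=n-J\nu$. The states carry the message of receiver 2, and (10) holds with $\gamma'=\delta/2$. Each receiver loses $O(\log n)$ bits at the top level. Since $n'\le\sqrt n$, the total loss is also $O(\log n)$.

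If the graph is tame on both sides, symmetry gives $C$–$D$, and time sharing between $B$ and $C$ gives the line segment. All other achievable pairs are dominated by these.

**Converse.** We start from the counting bound used for degraded channels in [6]. Let $d_{\mathbf z}=\prod_id_{z_i}$. The decoding set of each message of receiver 2 must have total degree at least $M_1$. These sets are disjoint, so
$$M_2\le\sum_{\mathbf z\in\mathcal Z^n}\min\{1,d_{\mathbf z}/M_1\}.$$
Draw $\mathbf z$ from $q_t^n$ and put $\xi=\log(d_{\mathbf z}/M_1)$. The bound becomes
$$M_1^tM_2\le\Bigl(\sum_zd_z^t\Bigr)^n\,\mathbb E\bigl[2^{-t\xi}\min\{1,2^\xi\}\bigr]\le\Bigl(\sum_zd_z^t\Bigr)^n\,\mathbb E\,2^{-\min\{t,1-t\}|\xi|}.$$

Up to a shift, $\xi$ is a sum of $n$ independent copies of a bounded nonconstant variable. By the Berry–Esseen theorem, it lies in any unit interval with probability $O(n^{-1/2})$. The last expectation is therefore $O(n^{-1/2})$. Finally, $\log\sum_zd_z^t=tR_1(t)+R_2(t)$. ∎

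## VI. Conclusion

At the sum capacity of a det-BC, zero error, an explicit construction, and polynomial running time together cost only $O(\log n)$ bits. Where no other rate constraint is tight, the cost is at most $\log n+O(\log\log n)$. For two-receiver channels that are tame on both sides, logarithmic redundancy is attained on the whole private-message region.

Three questions remain open. First, our codes do not reach the curved segments of a general channel, including the endpoints $B$ and $C$, because Lemma 3 needs a positive margin. Second, we do not know whether some channel requires the $\log n$ term in Theorem 1. Third, the degree of the polynomial running time is large and grows as $\gamma\to0$, so practical versions will need further ideas.
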